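# Minimax Linear Regression with Time-Varying Label Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression under squared loss in dimension $d$, where the covariates are known in advance, the comparator is unconstrained, and the label of round $t$ lies in $[-B_t,B_t]$. For every sequence of bounds, we show that the minimax regret on the worst covariate sequence is within a universal constant factor of
$$\max_{t_1<t_2<\cdots}\ \sum_j \frac{B_{t_j}^2}{\lceil j/d\rceil}.$$
The ratio tends to one when this quantity is large compared with $\Delta$, the sum of the $d$ largest $B_t^2$. The lower bound holds for covariates satisfying the box and continuation conditions of Malek and Bartlett [2018]. We also show that, in the worst case over all covariates, no strategy improves on theirs by more than $4\Delta$. For nonincreasing bounds we find the value to within $O(\Delta)$. Finally, the order of the bounds matters: as $T/d\to\infty$, reversing $T$ bounds can change the value by a factor $(1+o(1))\ln\ln(T/d)$, and no permutation does more.

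## 1 Introduction

In the fixed-design regression game, the learner is given covariates $x_1,\dots,x_T\in\mathbb R^d$ and positive bounds $B=(B_1,\dots,B_T)$. We assume $T\ge d$ throughout. In round $t$ the learner predicts $\hat y_t$ and then sees a label $y_t\in[-B_t,B_t]$. Its regret is
$$R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{\theta\in\mathbb R^d}\sum_{t=1}^T(\theta^\top x_t-y_t)^2 .$$
Let $V(x_1^T,B)$ be the minimax regret, and let $V_d(B)$ be its supremum over covariate sequences.

Bartlett et al. [2015] found a linear strategy, (MMS) below, that is minimax when the covariates satisfy a box condition. Malek and Bartlett [2018] showed how to run it on sequentially revealed covariates, given a budget matrix $\Sigma$. Their Theorem 5 bounds its regret over all labels and all covariates that exhaust the budget. This worst-case regret does not depend on $\Sigma\succ0$, and we call it $M_d(B)$. With the normalization $\|B\|_\infty=\|\Sigma\|_2=1$, their bound reads
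$$M_d(B)\le d\left(1+2\ln\left(1+\|B\|_2^2/2\right)\right).\tag{1}$$
We ask how far (1) can be improved, by a better analysis or by a better strategy.

**Our contributions.** Define
$$G_d(B)=\max_{m}\ \max_{1\le t_1<\dots<t_m\le T}\ \sum_{j=1}^m\frac{B_{t_j}^2}{\lceil j/d\rceil},$$
which dynamic programming computes in $O(T^2)$ operations. Let $\Delta$ be the sum of the $d$ largest $B_t^2$, so that $\Delta\le G_d(B)$.

- Both $V_d$ and $M_d$ equal $G_d\pm O(\Delta\ln(eG_d/\Delta))$, and both lie in $[G_d/9,\,14G_d]$ (Theorem 1). For example, if $B_t=1/\ln(et)$, then (1) is of order $d\ln T$, whereas the regret is $O(d)$ at every horizon.
- The two quantities satisfy $V_d\le M_d\le V_d+4\Delta$ (Theorem 2), although (MMS) does not use $B$.
- For nonincreasing bounds, an entropy formula gives both to within $O(\Delta)$ (Theorem 3).
- The largest factor by which reordering $B$ changes $V_d$ is $(1+o(1))\ln\ln(T/d)$ (Theorem 4). Hence no symmetric function of the bounds, such as (1), is tight up to constants.
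- For some covariates and bounds with $d=1$, (MMS) has regret $O(\ln\ln T)$, while every tuning of the Vovk–Azoury–Warmuth forecaster has worst-case regret $\Omega(\ln T)$ (Theorem 5).

Our optimality statements concern the worst case over covariates. We do not claim that (MMS) is nearly minimax on each covariate sequence.

### 1.1 Related Work

Most earlier results take all $B_t$ equal to a single $b$. Vovk [2001] and Azoury and Warmuth [2001] obtained logarithmic regret against bounded comparators, and Vovk proved a lower bound $(d-\varepsilon)b^2\ln T-O_\varepsilon(1)$. Takimoto and Warmuth [2000] solved the game with constant scalar covariates.

For known covariates and $T\ge8$, Gaillard et al. [2019] proved
$$db^2\bigl(\ln(T/d)-\ln\ln T-3\bigr)\le V_d\le db^2\bigl(\ln(1+T/d)+1\bigr).$$
They asked whether the leading factor 2 in the bound for (MMS) is necessary without the box condition. The constant case of Theorem 3 shows that it is not, and also removes the $\ln\ln T$ term.

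Qian et al. [2026] treat known covariates through covariate-dependent priors. Chen et al. [2026] show that sublinear regret is impossible for $d\ge2$ when nothing is known about the covariates. We know of no earlier matching upper and lower bounds on $V_d(B)$ for general $B$.

Norms defined by a weighted sum along the best subsequence go back to Garling [1968], who used them to construct a basis that is subsymmetric but not symmetric. In this terminology, $G_d(B)$ is a Garling norm of $(B_t^2)$.

## 2 The Strategy and Its Regret

Write $w_t=B_t^2$, $\Pi_t=\sum_{q\le t}x_qx_q^\top$ and $s_t=\sum_{q\le t}y_qx_q$. When $\Pi_T$ is invertible, the strategy sets $P_T=\Pi_T^{-1}$, computes
$$P_{t-1}=P_t+P_tx_tx_t^\top P_t,\tag{2}$$
and predicts
$$\hat y_t=x_t^\top P_ts_{t-1}.\tag{MMS}$$
Put $h_t=x_t^\top P_tx_t$ and $v_t=x_t/\sqrt{1+h_t}$. The following identities come from Bartlett et al. [2015] and Malek and Bartlett [2018]. We include the proof because we also need them when $P_T\ne\Pi_T^{-1}$.

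**Lemma 1.** *If positive definite matrices $P_0,\dots,P_T$ satisfy (2), then*
$$P_t^{-1}=P_{t-1}^{-1}+v_tv_t^\top,\qquad h_t=v_t^\top P_{t-1}v_t,\qquad P_t^{-1}-\Pi_t=P_0^{-1}-\sum_{q\le t}h_qv_qv_q^\top,\tag{3}$$
*and the predictions (MMS) satisfy*
$$\sum_t(\hat y_t-y_t)^2=\sum_ty_t^2(1+h_t)-s_T^\top P_Ts_T.\tag{4}$$
*If also $P_T=\Pi_T^{-1}$, then*
$$R_T=\sum_ty_t^2h_t,\qquad P_t^{-1}=\Pi_t+\sum_{q>t}h_qv_qv_q^\top,\qquad h_t\le1.\tag{5}$$

*Proof.* The first identity in (3) is Sherman–Morrison. The second follows from $x_t^\top P_{t-1}x_t=h_t+h_t^2$, and the third from $x_tx_t^\top=(1+h_t)v_tv_t^\top$. To get (4), sum the identity
$$s_t^\top P_ts_t-s_{t-1}^\top P_{t-1}s_{t-1}=-\hat y_t^2+2y_t\hat y_t+y_t^2h_t.$$
The best comparator has loss $\sum_ty_t^2-s_T^\top\Pi_T^{-1}s_T$, which gives the regret in (5). Comparing the last identity of (3) at $t$ and at $T$ gives the formula for $P_t^{-1}$. That formula implies $P_t^{-1}\succeq x_tx_t^\top$, so $h_t\le1$. □

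Thus $M_d(B)=\sup\sum_tw_th_t$, where the supremum is over covariates of full rank. A covariate matrix of lower rank can be replaced by one of rank $d$ with a larger column space, which can only increase the regret. Hence $V_d\le M_d$.

An invertible change of variables $x_t\mapsto Wx_t$ replaces $P_t$ by $W^{-\top}P_tW^{-1}$ and preserves $h_t$ [Malek and Bartlett, 2018, Lemma 8]. We may therefore prescribe $P_0$, which is the role of the covariate budget. With $P_0=I$, we have $h_t\le\|v_t\|^2$ by (3), and the trace of (5) at $t=0$ gives
$$\sum_th_t\|v_t\|^2=d,\qquad \sum_t\bigl(h_t-\ln(1+h_t)\bigr)\le\frac12\sum_th_t^2\le\frac d2.\tag{6}$$

The *box condition* and the *continuation condition* require, respectively, that
$$\sum_{q<t}|x_t^\top P_tx_q|B_q\le B_t\qquad\text{and}\qquad s_t^\top(\Pi_t^\dagger-P_t)s_t\le\sum_{q>t}w_qh_q$$
for all $t$ and all admissible labels. Both are preserved by the change of variables. Under the box condition, $V(x_1^T,B)=\sum_tw_th_t$ [Bartlett et al., 2015]. This also follows from Lemma 5 below.

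The next lemma lets us assume that $\|B\|_\infty\le1$.

**Lemma 2.** *Let $\tau$ be the $d$-th largest $w_t$, and let $\bar B_t^2=\min\{w_t/\tau,1\}$. Then*
$$V_d(B)\ge\tau V_d(\bar B),\qquad G_d(B)\ge\tau G_d(\bar B),\qquad M_d(B)\le\tau M_d(\bar B)+\Delta-d\tau .$$

*Proof.* All three quantities are nondecreasing and homogeneous of degree one in $w$. For the last claim, use $h_t\le1$ and $\sum_t(w_t-\tau)_+=\Delta-d\tau$. □

Since $d\tau\le\Delta$, an additive error $cd$ for $\bar B$, with $c\ge1$, becomes an error of at most $c\Delta$ for $B$.

## 3 Matching Bounds on the Regret

**Theorem 1.** *For all $T\ge d\ge1$ and all positive $B_1,\dots,B_T$, writing $G=G_d(B)$,*
$$G-\Delta\left(3+\ln\frac G\Delta\right)\le V_d(B)\le M_d(B)\le G+\Delta\left(13+6\ln\frac G\Delta\right),$$
*and $G/9\le V_d(B)\le M_d(B)\le14G$. Both lower bounds hold for a covariate sequence that satisfies the box and continuation conditions and has any prescribed $P_0\succ0$.*

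We prove the lower bounds here and the upper bounds in Section 5. The construction makes each covariate proportional to its label bound, so that least squares can never leave the unit cube.

**Lemma 3.** *Let $t_1<\dots<t_m$ attain $G$. Set $x_{t_j}=B_{t_j}e_i$ with $i\equiv j\pmod d$, and set all other covariates to zero. This sequence has full rank and satisfies the box and continuation conditions. Its minimax regret $R$ satisfies*
$$R\ge\max\left\{G/9,\ G-\Delta\bigl(3+\ln(G/\Delta)\bigr)\right\}.$$

*Proof.* A subsequence with fewer than $d$ terms is improved by adding any round. So $m\ge d$ and the rank is full.

All the matrices are diagonal, so we check the conditions in one coordinate. There $|s_t|\le\Pi_t\le P_t^{-1}$, and the box sum is $B_tP_t\Pi_{t-1}\le B_t$. If $\Pi_t=0$, then $s_t=0$. Otherwise, by (5),
$$s_t^2(\Pi_t^{-1}-P_t)\le\frac{s_t^2}{\Pi_t^2}(P_t^{-1}-\Pi_t)\le\sum_{q>t}h_qv_q^2\le\sum_{q>t}h_qw_q,$$
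where the sums run over the rounds of this coordinate. Adding the coordinates gives the continuation condition. The box condition gives $R=\sum_tw_th_t$.

Now number the rounds of coordinate $i$ by $k=1,2,\dots$. Let $R^{(i)}=\sum_kw_kh_k$ and $W_k=w_1+\dots+w_k$. By (5), $P_k^{-1}\le W_k+R^{(i)}$. For any integer $K\ge1$, the inequality $u^2/z\ge2uc-zc^2$ yields
$$R^{(i)}\ge\sum_k\frac{w_k^2}{W_k+R^{(i)}}\ge\sum_k\left(\frac{2w_k}{k+K}-\frac{W_k+R^{(i)}}{(k+K)^2}\right).$$
Use $\sum_{k\ge l}(k+K)^{-2}\le(l+K-1)^{-1}$ and sum over $i$ to get
$$\left(1+\frac1K\right)R\ge\sum_ka_kg_k,\qquad g_k=\frac2{k+K}-\frac1{k+K-1},$$
where $a_k$ is the sum of $B_{t_j}^2$ over those $j$ with $\lceil j/d\rceil=k$. Note that $a_k\le\Delta$ and $G=\sum_ka_k/k$.

For $K=2$ we have $g_k\ge1/(6k)$, so $R\ge G/9$.

For $K=\lceil G/\Delta\rceil$ we have $g_k\le1/k$ and
$$\sum_{k\ge1}\left(\frac1k-g_k\right)=\sum_{k\le K}\frac1k+\frac1K\le2+\ln\frac G\Delta.$$
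Hence $R+R/K\ge G-\Delta(2+\ln(G/\Delta))$. Either $R\ge G$ or $R/K\le\Delta$, and the second bound follows in both cases. □

## 4 Removing the Box Condition

Without the box condition, (MMS) need not be minimax. This section shows that its worst-case regret is nevertheless almost optimal.

**Theorem 2.** *For all $T\ge d\ge1$ and all positive $B_1,\dots,B_T$,*
$$V_d(B)\le M_d(B)\le V_d(B)+4\Delta .$$

We compare both sides with a scheduling problem. A *schedule* gives each round a class $c(t)\in\{1,\dots,d\}$ and a size $\alpha_t\ge0$. Define the load seen by round $t$ and the value of the problem by
$$\Lambda_t=1+\sum_{q<t:\ c(q)=c(t)}\alpha_q,\qquad \Phi_d(B)=\max_{c,\alpha}\sum_t(w_t-\alpha_t)\frac{\alpha_t}{\Lambda_t}.$$
Replacing every $\alpha_t>w_t$ by zero removes the negative terms and does not decrease the others. So the maximum is attained with $\alpha_t\le w_t$ for all $t$.

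The first lemma applies randomized rounding [Raghavan and Thompson, 1987] to the eigenvalues of $P_t^{-1}$.

**Lemma 4.** *If $\|B\|_\infty\le1$, then $M_d(B)\le\Phi_d(B)+3d/2$.*

*Proof.* Take covariates with $P_0=I$ and let $\alpha_t=\|v_t\|^2$. By (6),
$$\sum_tw_th_t=d+\sum_t(w_t-\alpha_t)h_t\le\frac{3d}2+\sum_t(w_t-\alpha_t)_+\ln(1+h_t).$$
Let $\lambda_{t,1}\ge\dots\ge\lambda_{t,d}$ be the eigenvalues of $P_t^{-1}$, and let $\delta_{t,i}=\lambda_{t,i}-\lambda_{t-1,i}$. By (3) and Weyl's monotonicity theorem, $\delta_{t,i}\ge0$. Traces and determinants give
$$\sum_i\delta_{t,i}=\alpha_t,\qquad \ln(1+h_t)=\sum_i\ln\frac{\lambda_{t,i}}{\lambda_{t-1,i}}\le\sum_i\frac{\delta_{t,i}}{\lambda_{t-1,i}}.$$

Choose the classes independently, with $c(t)=i$ having probability $\delta_{t,i}/\alpha_t$. If $\alpha_t=0$, the choice is arbitrary. Given $c(t)=i$, the load $\Lambda_t$ has mean $1+\sum_{q<t}\delta_{q,i}=\lambda_{t-1,i}$. Jensen's inequality gives
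$$\mathbb E\frac{\alpha_t}{\Lambda_t}\ge\sum_i\frac{\delta_{t,i}}{\lambda_{t-1,i}}\ge\ln(1+h_t).$$
Finally, every outcome satisfies $\sum_t(w_t-\alpha_t)_+\alpha_t/\Lambda_t\le\Phi_d(B)$, by the replacement described above. □

For the converse, we show that a strategy is nearly minimax if its predictions stay in range with reasonable probability. The label distribution is the one Bartlett et al. [2015] use under the box condition. The exponential inequality is the probabilistic form of the mixability of squared loss [Vovk, 2001].

**Lemma 5.** *Let $\|B\|_\infty\le1$, and let $\mu_t$ be the predictions of any strategy. Let $\mathbb P$ be the law on $\prod_t\{-B_t,B_t\}$ under which the conditional mean of $y_t$ is $\mu_t$ clipped to $[-B_t,B_t]$. Suppose that on an event $\mathcal E$ of positive probability no clipping occurs and the strategy has regret at least $r$. Then*
$$V(x_1^T,B)\ge r-2\ln\bigl(1/\mathbb P(\mathcal E)\bigr).$$

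*Proof.* Let $\bar\mu_t$ be the clipped mean. For any competing strategy $\hat y$, put $u_t=\hat y_t-\bar\mu_t$ and
$$D=\sum_t\left[(\bar\mu_t-y_t)^2-(\hat y_t-y_t)^2\right]=\sum_t\left[2u_t(y_t-\bar\mu_t)-u_t^2\right].$$
Hoeffding's lemma, applied round by round, gives $\mathbb Ee^{D/2}\le1$. Some label sequence in $\mathcal E$ therefore has $D\le2\ln(1/\mathbb P(\mathcal E))$. On that sequence, $\hat y$ has regret at least $r-D$. □

**Lemma 6.** *If $\|B\|_\infty\le1$, then $V_d(B)\ge\Phi_d(B)-(1+2\ln2)d$.*

*Proof.* Take an optimal schedule with $\alpha_t\le w_t$. Define
$$v_t=\sqrt{\alpha_t}\,e_{c(t)},\qquad P_t^{-1}=2I+\sum_{q\le t}v_qv_q^\top,\qquad h_t=\frac{\alpha_t}{1+\Lambda_t},\qquad x_t=\sqrt{1+h_t}\,v_t .$$
In coordinate $c(t)$ we have $P_t=P_{t-1}/(1+h_t)$. Hence $x_t^\top P_tx_t=h_t$ and (2) holds.

Let $\mu_t=x_t^\top P_ts_{t-1}$ and $\theta_t=P_ts_t$. Then
$$\theta_t-\theta_{t-1}=P_tx_t(y_t-\mu_t),\qquad|\mu_t|\le B_t\,|\theta_{t-1,c(t)}|.$$
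Take $\mathbb P$ as in Lemma 5, and let $\mathcal E$ be the event that $\theta_t\in[-1,1]^d$ for all $t\le T$. No clipping occurs on $\mathcal E$.

Coordinate $i$ of $\theta_t$, stopped when it first leaves $[-1,1]$, is a martingale started at zero. Its second moment is at most
$$\sum_t(P_tx_tx_t^\top P_t)_{ii}=(P_0-P_T)_{ii}\le\tfrac12.$$
So it leaves with probability at most $1/2$. The coordinates are independent, because $\mu_t$ depends only on labels of class $c(t)$. Thus $\mathbb P(\mathcal E)\ge2^{-d}$.

On $\mathcal E$, compare $\mu$ with the fixed predictor $\theta_T$. By (4) and (3), the regret of $\mu$ is at least
$$\sum_tw_th_t+\theta_T^\top(P_T^{-1}-\Pi_T)\theta_T\ge\sum_t(w_t-\alpha_t)h_t .$$
Since $\alpha_t\le1$,
$$0\le\frac{\alpha_t}{\Lambda_t}-h_t\le\frac1{\Lambda_t}-\frac1{\Lambda_t+\alpha_t}.$$
The right side telescopes to at most 1 in each class. We can therefore apply Lemma 5 with $r=\Phi_d(B)-d$. □

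*Proof of Theorem 2.* Lemmas 4 and 6 give $M_d(\bar B)-V_d(\bar B)\le(5/2+2\ln2)d<4d$. Apply Lemma 2. □

These results also cover adaptively chosen covariates, provided that the budget is exhausted.

**Corollary 1.** *Fix a known $P\succ0$. Suppose the adversary reveals $T$ covariates one at a time, subject only to the complete sequence having full rank and $P_0=P$. The value of this game lies in $[V_d(B),M_d(B)]$, and the worst-case regret of (MMS) exceeds it by at most $4\Delta$.*

*Proof.* The equation $h_t+h_t^2=x_t^\top P_{t-1}x_t$ and (3) determine $P_t$ from $P_{t-1}$ and $x_t$. This is the forward recursion of Malek and Bartlett, and it lets the learner play (MMS). In the other direction, the adversary can announce any full-rank sequence after a change of variables. □

## 5 The Proof of the Upper Bound

It remains to compare $\Phi_d$ with $G_d$. The classes of a schedule may advance at very different speeds, while $G_d$ allows only one subsequence. We arrange the rounds in a Young tableau and cut a random staircase through it.

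**Lemma 7.** *If $\|B\|_\infty\le1$ and $0<\varepsilon\le1/2$, then*
$$\Phi_d(B)\le(1+8\varepsilon)G_d(B)+d\bigl(3+6\ln(1/\varepsilon)\bigr).$$

*Proof.* For fixed classes, $\sum_tw_t\alpha_t/\Lambda_t$ is convex in each $\alpha_q$ separately. Its maximum on $[0,1]^T$ is therefore attained at a vertex. So there is a set $S$ of rounds, divided into $d$ classes, such that
$$\Phi_d(B)\le F:=\sum_{t\in S}\frac{w_t}{j(t)},\tag{7}$$
where $j(t)$ is the position of $t$ within its class. The same convexity argument, together with $d/(d+j-1)\le1/\lceil j/d\rceil$, shows that
$$G_d(B)\ge\sum_t\frac{d\,w_t\beta_t}{d+\sum_{q<t}\beta_q}\qquad\text{for every }\beta\in[0,1]^T.\tag{8}$$

Place $t\in S$ in column $j(t)$ and in row
$$i(t)=\bigl|\{q\in S:\ q\le t,\ j(q)=j(t)\}\bigr|\in\{1,\dots,d\}.$$
Distinct rounds occupy distinct cells. Moreover,
$$j(t)<j(q)\ \text{ and }\ i(t)\le i(q)\quad\Longrightarrow\quad t<q.\tag{9}$$
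Indeed, by round $q$ there are $i(q)$ classes that have reached position $j(q)$. Each of them reached position $j(t)$ before round $q$. So the $i(t)$-th round with position $j(t)$, which is $t$, precedes $q$.

Say that column $j$ has *level* $k\ge1$ if $e^{\varepsilon(k-1)}\le j<e^{\varepsilon k}$. Set $m_k=d\varepsilon^3e^{-\varepsilon^2k}$, so that $\sum_km_k\le\varepsilon d$. For a column $j$ of level $k$,
$$m_k\le d\varepsilon^3j^{-\varepsilon},\qquad d/m_k\le e^\varepsilon\varepsilon^{-3}\sqrt j.\tag{10}$$

Draw $U$ uniformly from $[-\varepsilon d,d]$. Starting at $U$, lay intervals $I_1,I_2,\dots$ of lengths $m_1,m_2,\dots$ end to end, from left to right. If $t\in S$ lies in a column of level $k$, let $\beta_t$ be the length of $I_k\cap(i(t)-1,i(t))$. Set $\beta_t=0$ outside $S$. Every point of $(0,d)$ lies in $I_k$ with probability $m_k/((1+\varepsilon)d)$, so
$$\mathbb E\beta_t=\frac{m_k}{(1+\varepsilon)d}.$$

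Suppose that $\beta_t>0$, with $t$ in column $j$ of level $k$. Any $q$ of higher level with $\beta_q>0$ has $j(q)>j(t)$ and $i(q)\ge i(t)$, so $q>t$ by (9). Also, the total of $\beta$ in one column of level $l$ is at most $m_l$. By (10),
$$\sum_{q<t}\beta_q\le d\varepsilon^3\sum_{1\le j'<e^{\varepsilon k}}(j')^{-\varepsilon}\le\frac{m_ke^{\varepsilon k}}{1-\varepsilon}\le\frac{m_k\,j\,e^\varepsilon}{1-\varepsilon}.$$

Insert this in (8), take expectations, and use (10) again. With $A=\varepsilon^{-3}$ and $\kappa=e^\varepsilon(1+\varepsilon)/(1-\varepsilon)$, we obtain
$$\kappa\,G_d(B)\ge\sum_{t\in S}\frac{w_t}{j(t)+A\sqrt{j(t)}}.$$
Each column holds at most $d$ rounds and $w_t\le1$. Therefore
$$F-\kappa G_d(B)\le d\sum_{j\ge1}\min\{j^{-1},Aj^{-3/2}\}\le d(3+2\ln A).$$
Finally, $\kappa$ is convex in $\varepsilon$, equals 1 at $0$, and is less than 5 at $1/2$. Hence $\kappa\le1+8\varepsilon$. □

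*Proof of Theorem 1.* Lemma 3 and a change of variables give the lower bounds. Lemmas 2, 4 and 7 give
$$M_d(B)\le(1+8\varepsilon)G+\Delta\bigl(4.5+6\ln(1/\varepsilon)\bigr).$$
Choose $\varepsilon=\Delta/(2G)$ and note that $8.5+6\ln2<13$. The bound $14G$ follows because $13+6\ln u\le13u$ for $u\ge1$. □

Since (MMS) does not use $B$, we may take $B_t=|y_t|$, handling zero labels by continuity. Its regret on any full-rank covariates and any real labels is thus at most $14\,G_d(|y_1|,\dots,|y_T|)$.

## 6 Decreasing Label Bounds

For nonincreasing bounds we can identify the second-order term. Set $B_t=0$ for $t>T$ and define
$$\pi_k=\frac{B_{d2^k}^2-B_{d2^{k+1}}^2}{B_d^2}\quad(k\ge0),\qquad E_d(B)=dB_d^2\sum_{k:\,\pi_k>0}\pi_k\ln(2^k\pi_k).$$
The probability distribution $\pi$ records the time scales on which the bounds decrease.

**Theorem 3.** *If $T\ge d$ and $B_1\ge\dots\ge B_T>0$, then*
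$$E_d(B)-5.1\Delta\le V_d(B)\le M_d(B)\le E_d(B)+3.5\Delta.$$
*In particular, if every $B_t$ equals $b$, then*
$$db^2\bigl(\ln(T/d)-6\bigr)\le V_d(B)\le M_d(B)\le db^2\bigl(\ln(T/d)+3.5\bigr).\tag{11}$$

*Proof.* By Lemma 2, we may assume $w_1=\dots=w_d=1$.

For the upper bound, take covariates with $P_0=I$, padded with zeros after round $T$. Let
$$\ell_t=\ln\det P_t^{-1}=\sum_{q\le t}\ln(1+h_q),\qquad z_t=\|v_t\|\sqrt{h_t}.$$
By (6), $\sum_tz_t^2=d$. Concavity of $A\mapsto\operatorname{tr}A^{1/2}$ and Cauchy–Schwarz give
$$\operatorname{tr}P_t^{-1/2}-\operatorname{tr}P_{t-1}^{-1/2}\le\tfrac12v_t^\top P_{t-1}^{1/2}v_t\le\tfrac12z_t.$$

Let block $0$ consist of the rounds $[1,d]$, and block $l\ge1$ of the rounds $(d2^{l-1},d2^l]$. Write $dZ_l^2$ for the sum of $z_t^2$ over block $l$, with $Z_l\ge0$, so that $\sum_lZ_l^2=1$. The AM–GM inequality and Cauchy–Schwarz yield
$$2^{-k/2}\exp\left(\frac{\ell_{d2^k}}{2d}\right)\le2^{-k/2}\,\frac{\operatorname{tr}P_{d2^k}^{-1/2}}d\le2^{-k/2}+\frac12\sum_{l\le k}2^{-(k-l)/2}Z_l.$$
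By Young's convolution inequality, the right side has $\ell_2$ norm over $k\ge0$ at most $\sqrt2+\frac12(1-2^{-1/2})^{-1}<\sqrt{10}$. Hence
$$\sum_{k\ge0}2^{-k}\exp(\ell_{d2^{k+1}}/d)\le20.$$
Now $w_t\le\sum_k\pi_k\mathbf 1\{t\le d2^{k+1}\}$. Using (6) and then Jensen's inequality,
$$\sum_tw_th_t\le\frac d2+\sum_k\pi_k\ell_{d2^{k+1}}\le\frac d2+E_d(B)+d\ln20\le E_d(B)+3.5d.$$

For the lower bound, we use a schedule that mixes linear ramps. Let
$$a_n^{(k)}=n2^{-k}\mathbf 1\{n\le2^k\},\qquad L_n^{(k)}=1+\sum_{q\le n}a_q^{(k)},$$
and let $a_n$ and $L_n$ be their averages over $k\sim\pi$. Assign the classes cyclically and set $\alpha_t=a_{\lceil t/d\rceil}$. If $\pi_k>0$, then $d2^k\le T$, so each class contains all the rounds that this requires.

The $n$-th round of a class has load $L_{n-1}$ and satisfies $w_t\ge\sum_k\pi_k\mathbf 1\{n\le2^k\}$. Also $a_n/L_{n-1}\ge\ln(L_n/L_{n-1})$. So within each class,
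$$\sum_t\frac{w_t\alpha_t}{\Lambda_t}\ge\sum_k\pi_k\ln L_{2^k}\ge\sum_k\pi_k\ln(2^{k-1}\pi_k).$$
For $n\le2^k$ we have $L_{n-1}^{(k)}\ge2^{-k}n^2/2$. Joint convexity of $u^2/z$ then gives, within each class,
$$\sum_t\frac{\alpha_t^2}{\Lambda_t}\le\sum_k\pi_k\sum_{n\le2^k}\frac{(a_n^{(k)})^2}{L_{n-1}^{(k)}}\le2.$$
Thus $\Phi_d(B)\ge E_d(B)-(2+\ln2)d$. Lemma 6 completes the bound, since $3+3\ln2<5.1$.

For constant bounds, $\pi$ is the point mass at $\lfloor\log_2(T/d)\rfloor$, which gives (11). □

The theorem shows that the logarithmic term in the lower bound of Theorem 1 is necessary, with its coefficient. Take $T=d2^{L-1}$ and $w_t=1-l/L$ on block $l$, so that $\pi$ is uniform on $\{0,\dots,L-1\}$. Then $\Delta=d$ and $d\sum_k\pi_k\ln2^k\le G\le dL$. It follows that
$$M_d(B)\le G-\Delta\ln(G/\Delta)+3.5\Delta.$$

## 7 Reordering the Label Bounds

The learner knows all the bounds in advance, and the adversary chooses the covariates to suit them. Even so, the order of the bounds can change the value by an unbounded factor. Let $\rho(d,T)$ be the supremum of $V_d(B)/V_d(B')$ over all positive $B$ of length $T$ and all permutations $B'$ of $B$.

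**Theorem 4.** *Let $K=\ln\ln\lfloor T/d\rfloor$. There is a universal constant $C$ such that, whenever $T/d\ge C$,*
$$K-C\ln K\le\rho(d,T)\le K+C.$$
*The lower bound holds with $B$ nonincreasing and $B'$ its reversal.*

*Proof.* Let $n=\lfloor T/d\rfloor$, and let $w_{(1)}\ge w_{(2)}\ge\cdots$ be the sorted values of $w$. Each position occurs at most $d$ times in (7). Lemmas 2 and 4 therefore give
$$V_d(B)\le\sum_t\frac{w_{(t)}}{\lceil t/d\rceil}+\frac{3\Delta}2\le\frac{5\Delta}2+\sum_{k=1}^n\frac{d\,w_{(dk)}}k.\tag{12}$$

Write $V'=V_d(B')$. By Theorem 1, $d\,w_{(dk)}\le\Delta\le9V'$. The adversary may also play only on the $dk$ rounds with the largest bounds, setting the other covariates and labels to zero. Then (11) gives $V'\ge d\,w_{(dk)}(\ln k-6)$. In (12), use the first estimate for $k\le e^7$ and the second for larger $k$:
$$\frac{V_d(B)}{V'}\le O(1)+\sum_{e^7<k\le n}\frac1{k(\ln k-6)}\le K+O(1).$$

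For the lower bound, let $f(u)=K/\max\{K,\ln u\}$ and $w_t=f(\lceil t/d\rceil)$. Then $\Delta=d$ and
$$G_d(B)\ge d\int_1^n\frac{f(u)}u\,du\ge dK(K-\ln K).$$

Let $B'$ be the reversal of $B$, and consider any subsequence of $B'$ of length $m$. The terms with $j>m/2$ contribute at most $\sum_{m/2<j\le m}d/j\le d$ to the sum defining $G_d(B')$. A term with $j\le m/2$ is followed by at least $m/2$ rounds. Its squared bound is therefore at most $f(k)$, where $k=\lceil m/(2d)\rceil$. These terms contribute at most $df(k)(1+\ln k)\le d(1+K)$. Hence $G_d(B')\le d(K+2)$.

Theorem 1 now gives $V_d(B)\ge d(K^2-O(K\ln K))$ and $V_d(B')\le d(K+O(\ln K))$. □

## 8 Comparison with Ridge Regression

For constant bounds, a suitably regularized Vovk–Azoury–Warmuth forecaster attains the optimal leading term [Gaillard et al., 2019]. This fails for varying bounds. In dimension one, the forecaster predicts $\hat y_t=x_ts_{t-1}/(\lambda+\Pi_t)$.

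**Theorem 5.** *Let $d=1$, $m\ge2$ and $T=m+4^m$. There are covariates and bounds for which (MMS) has regret at most $14(4+\ln m)$, while for every $\lambda\ge0$ the forecaster above has worst-case regret at least $(m-1)/16$.*

*Proof.* For $t\le m$, let $B_t=1$ and choose $x_t>0$ so that $\Pi_t=2^t$. In the remaining $n=4^m$ rounds, let $B_t=m^{-1/2}$ and $x_t=2^{-m/2}$. Then
$$G_1(B)\le1+\ln m+\frac{1+\ln n}m\le4+\ln m,$$
and Theorem 1 gives the first claim.

If $\lambda\le1$, let the first $m$ labels be independent random signs and let the rest be zero. The expected regret against $\theta=0$ is $\sum_t\mathbb E\hat y_t^2$. For $2\le t\le m$,
$$\mathbb E\hat y_t^2=\frac{x_t^2\,\Pi_{t-1}}{(\lambda+\Pi_t)^2}\ge\frac1{16}.$$

If $\lambda>1$, let the first $m$ labels be zero and let the rest be $m^{-1/2}$. The best comparator has loss $n/(2m)$. With $A=\lambda+2^m$, the forecaster's loss is
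$$\frac1m\sum_{i=1}^n\left(\frac{A+2^{-m}}{A+i2^{-m}}\right)^2\ge\frac1m\int_0^n\left(\frac A{A+u2^{-m}}\right)^2du=\frac nm\cdot\frac A{A+2^m}.$$
Its regret is therefore at least
$$\frac n{2m(2^{m+1}+1)}\ge\frac{2^m}{6m}\ge\frac m{16}.\qquad\square$$

## 9 Conclusion

The bound (1) can be replaced by $G_d(B)+O(\Delta\ln(eG_d(B)/\Delta))$, and no change of strategy lowers the worst-case regret by more than $4\Delta$. The value $G_d(B)$ is already attained, up to an error of the same order, by covariates that satisfy the box and continuation conditions. The logarithmic term in our lower bound is sharp. We do not know whether the logarithmic term in the upper bound is needed for large $d$; inequality (7) removes it when $d=1$.
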